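# A sharp threshold for streaming correspondence analysis with infinitely many modalities

Claude

*Autonomous unpublished manuscript*

Monnez estimates the factors of a correspondence analysis by running an Oja process in parallel with two online regressions. We determine how far this method extends to i.i.d. streams with countably many modalities. We take steps of order $n^{-\alpha}$ with $0<\alpha<1$, mini-batches of size of order $n^\beta$, regressions started at zero and random initial factors. The canonical correlations to be estimated are assumed simple and larger than the essential norm $\rho_e$ of the conditional expectation operator. If each step uses all past data, the factors are recovered almost surely. If it uses the current mini-batch, they are recovered when these correlations exceed

$$\rho_*=\rho_e\cosh\left(\frac{(1-3\alpha-2\beta)_+}{1-\alpha}\operatorname{arcosh}\frac1{\rho_e}\right).$$

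For every first canonical correlation strictly between $\rho_e$ and $\rho_*$, we construct a table on which the mini-batch process fails almost surely. This process therefore converges on all tables satisfying the spectral assumption if and only if $3\alpha+2\beta\ge1$. The convergence results also hold for multiple correspondence analysis.

Keywords: correspondence analysis; essential spectrum; maximal correlation; Oja process; stochastic approximation

## 1. Introduction

Let $p$ be a finite measure charging every point of a countable set. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(p)$, and $\|\cdot\|_\nu$ for the norm of $L^\nu(p)$. The spaces $\ell^\nu$ refer to counting measure. A function multiplying a matrix stands for a diagonal matrix, and inequalities between functions or matrices are entrywise. The symbol $\asymp$ means equality up to positive constant factors, and a.s. means almost surely.

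The factors of a factorial correspondence analysis (FCA) are eigenvectors of the product of two matrices of conditional probabilities. Monnez (2023) estimates these matrices by stochastic approximation and feeds the estimates to an extension (Monnez 2022) of the process of Oja and Karhunen (1985). Each regression step uses either all the data received so far (type A) or the current mini-batch (type B). For finite tables and steps of order $n^{-\alpha}$, his theorems on FCA and multiple correspondence analysis (MCA) require $\alpha>1/2$ for type A and $\alpha>2/3$ for type B. Experiments favour type A (Duarte, Monnez and Albuisson 2018, Monnez and Skiredj 2021).

In a stream of words or products, new modalities keep appearing. The same recursions can still be run, but their analysis changes. There is no smallest marginal probability, and finite-rank estimates cannot converge in norm to a non-compact operator.

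We show that the two types then differ in what they can estimate. Under the assumptions stated in the abstract, type A recovers the leading factors down to $\rho_e$. Type B recovers them down to $\rho_*$, and for FCA this level cannot be lowered. With mini-batches of bounded size, the critical step exponent is $1/3$.

The guarantees for streaming canonical analysis of Arora et al. (2017), Gao et al. (2017) and Bhatia et al. (2018) are finite-dimensional and assume covariance matrices bounded below. In infinite dimension, batch canonical analysis needs regularization (Leurgans, Moyeed and Silverman 1993). The consistency theories of Breiman and Friedman (1985) and Fukumizu, Bach and Gretton (2007) assume compactness, that is $\rho_e=0$, and the obstruction found here is then absent.

We borrow three ideas. The steps act as a regularization, as in online kernel regression (Ying and Pontil 2008). Perturbations are measured from a strong norm to a weak one, following Keller and Liverani (1999). An inequality of Stroock–Varopoulos type (Varopoulos 1985) carries spectral information from $L^2$ to $L^\nu$; see Conde-Alonso, Parcet and Ricard (2017) for related transfers of spectral gaps.

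Section 2 gives a convergence criterion for the Oja process (Lemma 1). Section 3 treats the regression operator and its two estimators (Lemmas 2, 3, 4). Section 4 contains the convergence results for FCA and MCA (Theorems 1, 2), and Section 5 the matching counterexample (Theorem 3). Proofs are collected in Section 6.

## 2. An Oja process controlled by two norms

Let $V$ be a bounded positive semidefinite operator on $L^2(p)$. The data provide bounded operators $V_n$ on $\ell^2$ and finite measures $\hat p_n$, with inner products $\langle\cdot,\cdot\rangle_n$. For $0\le i\le r$, define

$$U^i_{n+1}=(I+a_nV_n)U^i_n .$$

Let $(X_n^0,\dots,X_n^r)$ be the Gram–Schmidt orthonormalization of $(U_n^0,\dots,U_n^r)$ for $\langle\cdot,\cdot\rangle_n$, when their Gram matrix is invertible. Orthonormalizing at intermediate steps does not change the result. Assume:

(H1) *The $r+1$ largest points of the spectrum of $V$ are simple isolated eigenvalues $\lambda_0>\dots>\lambda_r>0$, with normed eigenvectors $v_0,\dots,v_r$.*

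(H2) *Each $I+a_nV_n$ is invertible on $\ell^2$, and $\hat p_n\to p$ in $\ell^1$ a.s.*

(H3) *$a_n=an^{-\alpha}$, with $a>0$ and $0<\alpha<1$.*

(H4) *The $U_1^i$ are independent random elements of $\ell^2$, independent of the data, whose laws charge no closed hyperplane.*

(H5) *There are $\nu>2$ and $\vartheta<\lambda_r$ with the following property. For almost every data sequence, there are a constant $C$, numbers $\varepsilon_n\to0$ and norms $\mathcal N_n$ on $\ell^2$ such that, for large $n$ and all $x\in\ell^2$:*

- (a) $\mathcal N_{n+1}((I+a_nV_n)x)\le(1+a_n\vartheta)\mathcal N_n(x)+Ca_n\|x\|$;
- (b) $\|(V_n-V)x\|\le\varepsilon_n\mathcal N_n(x)$;
- (c) $\|x\|_{L^\nu(p+\hat p_n)}+\|V_nx\|_{L^\nu(p+\hat p_n)}\le C\mathcal N_n(x)\le C^2\|x\|_{\ell^2}$.

For example, H4 holds for independent centered Gaussian coordinates with positive summable variances.

We say that the process *converges at order $r$* if the following holds a.s. for every $i\le r$: $X_n^i$ is defined for large $n$, it tends to $v_i$ or $-v_i$ in $L^2(p)$, and $\langle V_nX_n^i,X_n^i\rangle_n\to\lambda_i$.

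**Lemma 1.** *Under H1–H5, the process converges at order $r$.*

## 3. Stochastic approximation for regression on countably many indicators

### 3.1 The regression operator

Consider $q\ge2$ categorical variables with disjoint, finite or countable sets of modalities $S_1,\dots,S_q$. Let $S$ be their union and $p(i)>0$ the probability of modality $i$, so that $p(S)=q$.

An observation $Z$ is a subset of $S$ containing one modality of each variable. Let $F(Z)$ be its indicator. Let $G(Z)$ be the matrix with entry $1/(q-1)$ at each pair of distinct elements of $Z$, and zero elsewhere. It is symmetric and $G(Z)1=F(Z)$. The Markov matrix

$$P=p^{-1}E[G(Z)]$$

is self-adjoint on $L^2(p)$ and is a contraction of every $L^\nu(p)$. For $q=2$, its two nonzero blocks are the matrices of conditional probabilities.

The essential norm of $P$ is

$$\rho_e=\inf_{J\text{ finite}}\|1_{J^c}P1_{J^c}\| .$$

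Outside $[-\rho_e,\rho_e]$, the spectrum of $P$ consists of isolated eigenvalues of finite multiplicity. For $0<\rho<1$ and $\kappa>0$, put

$$R(\rho,\kappa)=\rho\cosh\big((1-2\kappa)_+\operatorname{arcosh}(1/\rho)\big),\qquad R(0,\kappa)=0 .$$

This function is continuous, and $\rho\le R(\rho,\kappa)<1$.

**Lemma 2.** *Suppose $\rho_e<1$. Let $\nu>2$ and $\theta>R(\rho_e,1/\nu)$. There are a finite set $J$ and a norm $\|\cdot\|'\ge\|\cdot\|_\nu$, equivalent to $\|\cdot\|_\nu$ and nondecreasing in $|x|$, such that $Q=P1_{J^c}$ satisfies $\|Qx\|'\le\theta\|x\|'$.*

### 3.2 The two regression processes

Assume H3 and:

(A1) *The observations are i.i.d., the $n$th mini-batch has deterministic size $m_n\asymp n^\beta$ with $\beta\ge0$, and $a<1/(q-1)$.*

Let $F_n,G_n$ be the averages of $F(Z),G(Z)$ over the first $n$ batches (type A) or over the $n$th batch (type B). Monnez's regression process, started at zero, is

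$$B_1=0,\qquad B_{n+1}=B_n-a_n(F_nB_n-G_n).$$

The matrix $B_n$ is nonnegative, has finitely many nonzero entries, and satisfies $B_n1\le1$. Put

$$T_n=1+\sum_{t<n}a_t\asymp n^{1-\alpha},\qquad d_n=p+1/T_n,\qquad \phi_n=\min(1,T_np).$$

For type B, we bound $B_n$ from above using only much older data. Given $0\le\chi<\alpha+\beta$, choose $\zeta\in(0,1)$ with $\zeta(\alpha+\beta)>\chi$, and put $s(n)=\lceil n^\zeta\rceil$. A sequence is *delayed* if its $n$th term depends only on the batches before $s(n)$. One such sequence is

$$O_n=4(1+T_np)^{-1}B_{s(n)} .$$

**Lemma 3.** *Under A1, H3, the type B process satisfies the following for $2\le\nu<\infty$.*

*(i) A.s., $\|O_n1\|_\infty$, $\|O_n1\|_{L^\nu(d_n)}$ and the operator norm of $O_n$ on $L^\nu(d_n)$ tend to $0$.*

*(ii) Let $(h_n)$ be a delayed sequence of nonnegative functions and $0<\varepsilon\le1$. A.s., for all large $n$ such that $\|h_n\|_\infty\le n^\chi$,*
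$$B_nh_n\le(1+\varepsilon)\phi_nPh_n+O_nh_n+\varepsilon .$$

*(iii) For a fixed function $0\le h\le1$, a.s. and uniformly on $S$,*
$$Ph-4(1+T_np)^{-1}-o(1)\le B_nh\le Ph+o(1).$$

For type A we have an approximation in norm. Let $\bar\phi_n=1-\prod_{t<n}(1-a_tp)$, so that $\bar\phi_n\le\phi_n$.

**Lemma 4.** *Under A1, H3, for the type A process and $2\le\nu<\infty$, the operator norm of $B_n-\bar\phi_nP$ on $L^\nu(d_n)$ tends to $0$ a.s.*

## 4. Stochastic approximation for streaming FCA and MCA

We take $V=\pi(P)$ and $V_n=\pi(B_n)$, where:

- for FCA, $q=2$, $\pi(t)=t^2$, and the operators act on functions on $S_1$, extended by zero to $S$;
- for MCA, $\pi(t)=1+(q-1)t$, and the operators act on functions on $S$.

In the second case $\langle x,Vx\rangle=E\big(\sum_{i\in Z}x(i)\big)^2$, so $V$ is positive semidefinite in both cases. Let $\hat p_n$ be the frequencies of the modalities in the first $n-1$ batches.

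These are the recursions of Theorems 5 and 6 of Monnez (2023), with a single type of regression. They need finite storage at each step, because an initial coordinate can be drawn when its modality first occurs. Assumption H2 follows from $a_n(q-1)<1$, the properties of $B_n$ and the strong law of large numbers. Assume:

(A2) *The $r+1$ largest points of the spectrum of $P$ are simple eigenvalues $1=\rho_0>\dots>\rho_r$, and $\rho_r>\rho_e$.*

Then H1 holds with $\lambda_i=\pi(\rho_i)$, and $v_0$ is constant. In FCA, $\rho_1,\dots,\rho_r$ are the canonical correlations and $\rho_1$ is the maximal correlation. Put

$$\kappa=\frac{\alpha+\beta}{1-\alpha},\qquad\rho_*=R(\rho_e,\kappa).$$

**Theorem 1.** *Under A1, A2, H3, H4, if $\rho_r>\rho_*$, the type B processes of FCA and MCA converge at order $r$.*

**Theorem 2.** *Under A1, A2, H3, H4, the type A processes of FCA and MCA converge at order $r$.*

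If $P$ is compact, then $\rho_*=0$ and both theorems apply for every $0<\alpha<1$. This covers finite tables and tables with finite mean square contingency. Unlike Monnez, we do not assert summability of the weighted eigenvalue errors.

*Comparison with batch FCA.* Batch FCA can be inconsistent even when $P$ has finite rank. Attach to each of two imperfectly correlated signs an independent label, taking the value $l\ge1$ with probability proportional to $l^{-3/2}$. Among $n$ observations, with probability tending to $1$, one has both labels above $n^{5/6}$. The expected number of other observations sharing a label with the first such observation is $O(n^{-1/4})$. Its cell is therefore isolated with probability tending to $1$, and the sample maximal correlation is then $1$.

## 5. A table on which the mini-batch process fails

The construction is guided by a heuristic. At step $n$, the regression has learned the modalities of probability above about $1/T_n$. One observation has weight $a_n/m_n\asymp T_n^{-\kappa}$. If a factor is much larger than $T_n^\kappa$ at a learned modality, one observation pairing it with a frequent modality can spoil the estimate.

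Let $0<\rho_e<1$ and $\rho_e<\rho<R(\rho_e,\kappa)$ be given numbers. Put $\tau_1=\operatorname{arcosh}(\rho/\rho_e)$, and choose $0<\tau<\operatorname{arcosh}(1/\rho_e)$ with $\tau_1<(1-2\kappa)\tau$. Define

$$\omega=e^{-2\tau},\qquad u=\frac{\omega}{1+\omega},\qquad\sigma=\rho_e^2\cosh^2\tau<1,\qquad z=e^{\tau-\tau_1},$$

$$\Lambda(y)=\sigma\Big(uy+\frac{1-u}{y}\Big)^2=\rho_e^2\cosh^2(\tau-\log y).$$

The function $\Lambda$ decreases on $[1,\omega^{-1/2}]$. Moreover $\omega^{-\kappa}<z<\omega^{-1/2}$ and $\Lambda(z)=\rho^2$.

Let $S_1$ be the even integers and $S_2$ the odd integers. The table is invariant under $k\mapsto-k$. Up to this symmetry, its nonzero cells have probabilities proportional to:

- $\omega^k$ for $\{k,k+1\}$, $k\ge1$;
- $(\sigma^{-1}-1)(\omega^{k-1}+\omega^k)$ for $\{0,k\}$, $k\ge3$ odd;
- $b$ for $\{0,1\}$, where $b>0$ solves $\omega/(\omega+b)=\sigma\big(u+(1-u)z^{-2}\big)$.

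From an even $k\ge2$, the chain $P$ moves up with probability $u$ and down otherwise. From an odd $k\ge3$, it makes the same move with probability $\sigma$ and otherwise jumps to $0$. We have $p(k)\asymp\omega^{|k|}$, and $P(0,k)\asymp\omega^{|k|}$ for odd $k$.

**Proposition 1.** *For this table, $P$ has essential norm $\rho_e$, and A2 holds with $r=1$ and $\rho_1=\rho$. The factor $v_1$ is proportional to $f(k)=\operatorname{sign}(k)z^{|k|}$, $k\in S_1$.*

**Theorem 3.** *For this table, under A1, H3, H4, the type B process of FCA fails a.s.: there is no sequence of signs for which $\pm X_n^1$ converges to $v_1$, even coordinatewise.*

By Theorem 2, the type A process converges on the same table. For $\rho_e>0$, the equality $R(\rho_e,\kappa)=\rho_e$ holds exactly when $\kappa\ge1/2$. Theorems 1 and 3 thus give:

**Corollary 1.** *Under A1, H3, H4, the type B process of FCA converges at order $r$ for every table and every $r$ satisfying A2 if and only if $3\alpha+2\beta\ge1$.*

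For example, with $\alpha=1/5$ and one observation per step, $\rho_*=\sqrt{\rho_e(1+\rho_e)/2}$. Our results do not decide the boundary case $\rho_r=\rho_*>\rho_e$.

## 6. Proofs

The positive constants $c,C$ may change from line to line. In pathwise arguments they may depend on the sample path, but never on $n$ or on the modality.

**Lemma A.** *Let $Y$ be a sum of independent variables with values in $[0,M]$, with $EY\le\mu$. For $0<\varepsilon\le1$,*

$$\mathbb P\big(Y>(1+\varepsilon)\mu+\varepsilon\big)\le\frac{2\mu}{M(e^{\varepsilon^2/M}-1)},\qquad\mathbb P(Y\le EY/2)\le e^{-EY/(8M)} .$$

The second bound is Chernoff's. For the first, put $A=\varepsilon(1+\varepsilon)\mu/M$. Convexity gives $Ee^{\varepsilon Y/M}\le e^A$. Markov's inequality for $e^{\varepsilon Y/M}-1$ then bounds the probability by

$$\frac{e^A-1}{e^{A+\varepsilon^2/M}-1}\le\frac{A}{e^{\varepsilon^2/M}-1}.$$

The factor $\mu$ permits a union bound over all modalities. In particular, take $Y=T_n\hat p_n(i)$, $M=Cn^{-\alpha}$ and $\varepsilon=1$. The Borel–Cantelli lemma gives, a.s. for large $n$,

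$$\hat p_n\le2d_n. \tag{1}$$

**Lemma B** (Minsker 2017, Theorem 3.1 and Section 3.2). *Let $Y_k$ be finitely many independent centered self-adjoint Hilbert–Schmidt operators of norm at most $M$. Let $\Sigma=\sum EY_k^2$, with $0<\|\Sigma\|\le v$. If $t>0$ and $t^2\ge v+Mt/3$, then*

$$\mathbb P\Big(\Big\|\sum Y_k\Big\|>t\Big)\le14\,\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{t^2/2}{v+Mt/3}\Big).$$

### Proof of Lemma 1

Fix the data. Increase $\vartheta<\lambda_r$ so that $\vartheta>0$ and the rest of the spectrum of $V$ lies in $[0,\vartheta]$. Fix $i\le r$, let $\Pi$ be the orthogonal projector on $\operatorname{span}(v_0,\dots,v_i)$, and put $\Delta=\lambda_i-\vartheta$.

For a vector $x$ at time $n$, write $e=\|\Pi x\|$, $f=\|x-\Pi x\|$ and $g=\mathcal N_n(x)$. Primes refer to $x'=(I+a_nV_n)x$ at time $n+1$. By H5a,b,

$$\begin{gathered}\|\Pi x'-(I+a_nV)\Pi x\|\le a_n\varepsilon_ng,\qquad f'\le(1+a_n\vartheta)f+a_n\varepsilon_ng,\\ g'\le(1+a_n\vartheta)g+Ca_n(e+f).\end{gathered}\tag{2}$$

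*An invariant cone.* Since $\ell^2$ is dense in $L^2(p)$, it has a subspace $L$ of dimension $i+1$ on which $f\le e$. By H5c, there is $K\ge\max(1,4C/\Delta)$ such that $g\le Ke$ on $L$ at all large times. Choose a large $n_0$ with $12K\varepsilon_n\le\Delta$ for $n\ge n_0$. In the cone $\{f\le e,\ g\le Ke\}$, (2) gives

$$e'\ge\big(1+a_n(\vartheta+\tfrac34\Delta)\big)e,\quad f'\le(1+a_n\vartheta)f+a_nK\varepsilon_ne,\quad g'\le\big(1+a_n(\vartheta+\tfrac12\Delta)\big)Ke .$$

The cone is therefore invariant, and $f/e\to0$ uniformly over its trajectories. Along them, $e$ grows at least by the factor $\Gamma_n=\prod_{n_0\le t<n}\big(1+a_t(\vartheta+\frac34\Delta)\big)$. Let $\mathcal U$ be the space of trajectories lying in $L$ at time $n_0$.

*Arbitrary trajectories.* Given a trajectory $(x_n)$, let $u^{(n)}$ be the unique element of $\mathcal U$ with $\Pi u^{(n)}_n=\Pi x_n$. Put $y_n=x_n-u_n^{(n)}$ and $\delta^{(n)}=u^{(n+1)}-u^{(n)}$. Then $y_{n+1}=y_n'-\delta^{(n)}_{n+1}$, and (2) gives $e(\delta^{(n)}_{n+1})\le a_n\varepsilon_ng(y_n)$. Since $\delta^{(n)}$ lies in the cone, $b_n=f(y_n)+g(y_n)/K$ satisfies

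$$b_{n+1}\le\big(1+a_n(\vartheta+C/K+3K\varepsilon_n)\big)b_n\le\big(1+a_n(\vartheta+\tfrac12\Delta)\big)b_n .$$

Thus $b_n/\Gamma_n\le Ce^{-cT_n}\|x_1\|_{\ell^2}$, and $e(\delta^{(n)}_{n_0})\le Ca_nb_n/\Gamma_n$ is summable. Hence $u^{(n)}_{n_0}\to Ax_1$, uniformly for $\|x_1\|_{\ell^2}\le1$, where $A:\ell^2\to L$ is bounded and linear.

The map $A$ is onto, because the steps are invertible and $Ax_1=x_{n_0}$ for trajectories in $\mathcal U$. By H4, it is a.s. injective on $\operatorname{span}(U_1^0,\dots,U_1^i)$. For $x_1$ in this span and large $n$, we have $e(u_n^{(n)})\ge c\Gamma_n\|x_1\|_{\ell^2}$, so $y_n$ is negligible. Uniformly on $\operatorname{span}(U_n^0,\dots,U_n^i)$, we obtain $f/e\to0$ and $g\le2Ke$.

*Orthonormalization.* Hölder's inequality gives

$$|\langle x,y\rangle_n-\langle x,y\rangle|\le\|\hat p_n-p\|_{\ell^1}^{1-2/\nu}\,\|x\|_{L^\nu(p+\hat p_n)}\|y\|_{L^\nu(p+\hat p_n)} .$$

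By H5c, the two inner products agree asymptotically on $\operatorname{span}(U_n^0,\dots,U_n^r)$. Convergence of the nested spans then yields $\min_\pm\|X_n^i\mp v_i\|\to0$. The same inequality with $y=V_nX_n^i$, together with H5b, gives convergence of the eigenvalue estimates.

Finally, $(X_{n+1}^j)_j$ is the orthonormalization of the vectors $(I+a_nV_n)X_n^j$. These differ from $X_n^j$ by $o(1)$ and have Gram matrix $I+o(1)$. Hence $\|X^i_{n+1}-X^i_n\|\to0$, and the signs stabilize. ∎

### Proof of Lemma 2

Choose $\rho\in(\rho_e,1)$ with $R_0=R(\rho,1/\nu)<\theta$. Choose a finite $J$ such that $P_J=1_{J^c}P1_{J^c}$ has norm at most $\rho$. Put

$$\xi=1-\frac2\nu,\quad t_0=\operatorname{arcosh}\frac1\rho,\quad A=\frac{\xi\sinh\xi t_0}{\sinh t_0},\quad A'=\cosh\xi t_0-A\cosh t_0 .$$

The ratio $\sinh\xi t/\sinh t$ decreases on $(0,\infty)$. The even function $A\cosh t+A'-\cosh\xi t$ therefore attains its minimum, $0$, at $t_0$. Taking $t=0$ shows $A'\ge1-A\ge0$. Taking $t=\frac\nu2\log(x/y)$ gives, for $x,y\ge0$,

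$$\tfrac12(x^{\nu-1}y+xy^{\nu-1})\le\tfrac A2(x^\nu+y^\nu)+A'(xy)^{\nu/2}.$$

Let $h\ge0$ belong to $L^\nu(p)$. Apply this inequality to the values of $1_{J^c}h$ at $i$ and $j$, and sum against the symmetric measure $p(i)P(i,j)$:

$$\sum_ip(i)h(i)^{\nu-1}P_Jh(i)\le(A+A'\rho)\|h\|_\nu^\nu=R_0\|h\|_\nu^\nu .$$

The partial sums $h=\sum_{k\le K}\theta^{-k}P_J^k|x|$ satisfy $h\le|x|+\theta^{-1}P_Jh$. Multiplying by $h^{\nu-1}$, integrating and using Hölder's inequality gives $\|h\|_\nu\le\|x\|_\nu/(1-R_0/\theta)$. Since $Q^{k+1}=QP_J^k$, the norm

$$\|x\|'=\Big\|\sum_{k\ge0}\theta^{-k}Q^k|x|\Big\|_\nu$$

has the required properties. ∎

### Proof of Lemma 3

Write $s=s(n)$, $W_{k,n}=\sum_{k\le t<n}a_tF_t$ and $\Psi_{k,n}=\prod_{k\le t<n}(1-a_tF_t)$. Then $B_n1=1-\Psi_{1,n}$ and

$$B_n=\Psi_{s,n}B_s+B_n',\qquad B_n'=\sum_{s\le t<n}a_t\Psi_{t+1,n}G_t .$$

(i) Apply Lemma A to $W_{2^k,2^{k+1}}(i)$, with $M=C2^{-k\alpha}$ and $\varepsilon=2^{-k\alpha/4}$. The bounds are summable over $i$ and $k$. Thus a.s., for every large $k_0$ and all $n$,

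$$W_{1,s}\le W_{1,2^{k_0}}+2T_{2s}p+C2^{-k_0\alpha/4}.$$

The first term has finite support, and $T_{2s}=o(T_n)$. Hence $W_{1,s}\le\delta_n(1+T_np)$ with $\delta_n\to0$.

The symmetric matrix $\sum_{t<s}a_tG_t$ dominates $B_s$. Both the row sums and the column sums of $B_s$ are therefore bounded by $W_{1,s}$. Consequently

$$O_n1\le4\delta_n,\qquad\sum_id_n(i)O_n(i,j)\le4\delta_nd_n(j),\qquad\|O_n1\|_{L^1(d_n)}\le4qT_s/T_n .$$

Interpolation between $L^1(d_n)$ and $L^\infty$ proves (i).

(ii) At most $qT_n$ modalities have $T_np(i)>1$. For each of them and large $n$, Lemma A gives $W_{s,n}(i)\ge T_np(i)/4$, except with probability $e^{-cs^\alpha}$. Since $\Psi_{s,n}\le e^{-W_{s,n}}$, a.s. for large $n$,

$$\Psi_{s,n}\le4(1+T_np)^{-1}. \tag{3}$$

This bound is trivial on the other modalities. It gives $\Psi_{s,n}B_s\le O_n$.

Now condition on the batches before $s$, and suppose $\|h_n\|_\infty\le n^\chi$. Put $M=Cs^{-\alpha-\beta}n^\chi$, which decays as a power of $n$.

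- If $T_np(i)\le1$, bound $B'_nh_n(i)$ by $\sum_{s\le t<n}a_tG_th_n(i)$. This is a sum of independent terms in $[0,M]$, with mean at most $T_np(i)Ph_n(i)$.
- If $T_np(i)>1$, condition also on which observations contain $i$. This fixes the numbers $\Psi_{t+1,n}(i)$. Then $B_n'h_n(i)$ is a sum of independent terms in $[0,M]$, with mean $(1-\Psi_{s,n}(i))Ph_n(i)$.

In both cases Lemma A applies with $\mu=\phi_n(i)Ph_n(i)$. These numbers sum over $i$ to at most $qT_nn^\chi$. The Borel–Cantelli lemma proves (ii).

(iii) The upper bound follows from (i) and (ii). For the lower bound, apply the upper bound to $1-h$, and use $B_n1\ge1-\Psi_{s,n}$ and (3). ∎

### Proof of Lemma 4

Write $\|\cdot\|_{(n)}$ for the operator norm on $L^2(d_n)$. Let $H$ be $F(Z)$ or $G(Z)$, and put $Y=d_n^{-1/2}(H-EH)d_n^{-1/2}$, acting on $\ell^2$.

In the semidefinite order, $H^2\preceq F(Z)$. Hence $\|Y\|\le2T_n$ and $EY^2\preceq T_np/d_n$. The last operator has norm at most $T_n$ and trace at most $qT_n^2$. Also $\|EY^2\|\ge c$, unless $H$ is deterministic, in which case $Y=0$. At least $n$ observations are available at step $n$, and $n/T_n\asymp n^\alpha$. Lemma B therefore gives, a.s. for large $n$,

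$$\|d_n^{-1}(F_n-p)\|_{(n)}\le n^{-\alpha/4},\qquad\|d_n^{-1}(G_n-pP)\|_{(n)}\le n^{-\alpha/4}.$$

Put $D_n=B_n-\bar\phi_nP$ and $e_n=\|D_n\|_{(n)}$. Then

$$D_{n+1}=(1-a_np)D_n+a_nd_n\Xi_n,\qquad\Xi_n=d_n^{-1}\big(G_n-pP-(F_n-p)B_n\big).$$

Since $d_n\bar\phi_n^2\le2p$, we have $\|\Xi_n\|_{(n)}\le n^{-\alpha/4}(3+e_n)$.

Let $\Phi_{k,n}=\prod_{k\le t<n}(1-a_tp)$. For $t<n$,

$$d_t\le\frac{T_n}{T_t}d_n,\qquad\Phi_{t+1,n}d_n\le\frac C{1+T_n-T_t}.$$

Solving the recursion from a large time $k$ gives

$$e_n\le\|\Phi_{k,n}D_k\|_{(n)}+C\sum_{k\le t<n}\frac{a_tT_n\,t^{-\alpha/4}}{T_t(1+T_n-T_t)}(3+e_t).$$

For fixed $k$ the first term tends to $0$. Indeed, $B_k$ has finitely many nonzero entries, and $\|\Phi_{k,n}\bar\phi_kP\|_{(n)}^2\le T_k^2\sup(\Phi_{k,n}^2pd_n)\to0$.

In the sum, the coefficients with $t\le n/2$ total at most $Ck^{-\alpha/4}$. The others total at most $Cn^{-\alpha/4}\log n$. Taking $k$ large shows first that $(e_n)$ is bounded, and then that $e_n\to0$. Since $D_n$ has norm at most $2$ on $L^\infty$, the Riesz–Thorin theorem completes the proof. ∎

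### Proof of Theorem 1

Choose $1/\nu$ slightly below $\min(\kappa,1/2)$, and numbers satisfying

$$R(\rho_e,1/\nu)<\theta<\theta_1<\rho_r,\qquad\pi(\theta_1)<\vartheta<\lambda_r,\qquad\frac{1-\alpha}\nu<\chi<\alpha+\beta .$$

Take $J$, $Q$ and $\|\cdot\|'$ from Lemma 2. Fix $\varepsilon\in(0,1)$ with $(1+\varepsilon)^2\theta<\theta_1$ and $\pi(0)+q\varepsilon<\vartheta$. The norms

$$|x|_n=\|x\|'+\varepsilon T_n^{-1/\nu}\|x\|_{\ell^\nu}$$

decrease with $n$ and are uniformly equivalent to those of $L^\nu(d_n)$. Since $\phi_n^\nu\le T_np$,

$$|\phi_nx|_n\le(1+\varepsilon)\|x\|'. \tag{4}$$

*The strong norm.* Put $Q_n=(1+\varepsilon)\phi_nQ+O_n$. By (4) and Lemma 3(i), a.s. for large $n$, we have $|Q_nx|_n\le\theta_1|x|_n$ and $|Q_n1|_n\le C$. Define nonnegative functions by $w_1=0$ and

$$(1+a_n\vartheta)w_{n+1}=w_n+a_n\big[\pi(Q_n)(1+w_n)-\pi(0)\big].$$

The sequence $(w_n)$ is delayed. It lies in $\ell^\nu$, because $Q_n$ maps bounded functions into $\ell^1$. For large $n$,

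$$(1+a_n\vartheta)|w_{n+1}|_{n+1}\le(1+a_n\pi(\theta_1))|w_n|_n+Ca_n ,$$

so $|w_n|_n$ is a.s. bounded. Set $h_n=1+w_n$ and $\mathcal N_n(x)=\sup(|x|/h_n)$.

*Two estimates.* Call a delayed sequence $u_n\ge0$ *tame* if a.s. $u_n\le C+\tilde u_n$ with $|\tilde u_n|_n$ bounded. For such a sequence, $\|u_n\|_\infty\le CT_n^{1/\nu}\le n^\chi$ eventually. By (1), $\|u_n\|_{L^\nu(p+\hat p_n)}$ is bounded. Lemma 3(ii) gives, for large $n$,

$$B_n(1_{J^c}u_n)\le Q_nu_n+\varepsilon. \tag{5}$$

We also have

$$\sup_{|x|\le u_n}\|(B_n-P)x\|\to0. \tag{6}$$

To see this, fix a finite set $J'$. The contribution of $1_{J'}x$ tends to $0$ uniformly, by Lemma 3(iii) and dominated convergence. By Lemma 3(i),(ii), with arbitrarily small $\varepsilon$, the contribution of $1_{J'^c}x$ is at most

$$3\|1_{J'^c}u_n\|+o(1)\le Cp(J'^c)^{1/2-1/\nu}+o(1).$$

Letting $J'$ increase to $S$ proves (6).

*Verification of H5.* Let $|x|\le h_n$. The sequences $h_n$ and $Q_nh_n$ are tame. By (5) and $B_n1\le1$,

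$$|B_nx|\le Q_nh_n+\varepsilon+\max_J|x|,\qquad|B_n^2x|\le Q_n^2h_n+2\varepsilon+\max_J|x|+\max_J|B_nx| .$$

In particular, $B_nx$ is dominated by the tame sequence $Q_nh_n+\varepsilon+\max_Jh_n$. Thus (6) and the identity $B_n^2-P^2=(B_n-P)B_n+P(B_n-P)$ give H5b.

Next, $\max_J|x|\le C\|x\|$, and (6) gives $\max_J|B_nx|\le C\|x\|+o(1)$. For both choices of $\pi$,

$$|V_nx|\le\pi(Q_n)h_n+q\varepsilon+o(1)+C\|x\| .$$

Together with $h_n\ge1$, this gives H5c. With the definition of $w_{n+1}$ and the choice of $\varepsilon$, it also gives, for large $n$,

$$|(I+a_nV_n)x|\le(1+a_n\vartheta)h_{n+1}+Ca_n\|x\| .$$

This is H5a, by homogeneity. Lemma 1 applies. ∎

### Proof of Theorem 2

Choose $\nu>2$ so close to $2$ that $R(\rho_e,1/\nu)<\rho_r$. Define $\theta,\theta_1,\vartheta$ and $|\cdot|_n$ as above, and take $\mathcal N_n=|\cdot|_n$. Lemmas 2 and 4, (4) and Hölder's inequality give, for large $n$,

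$$|B_nx|_n\le(1+\varepsilon)\|Px\|'+o(1)|x|_n\le\theta_1|x|_n+C\|x\|,$$

$$\|(B_n-P)x\|\le\|(1-\bar\phi_n)Px\|+o(1)|x|_n=o(1)|x|_n .$$

Apply these bounds twice for FCA and once for MCA. We obtain H5b and

$$|V_nx|_n\le(\pi(\theta_1)+o(1))|x|_n+C\|x\| .$$

This gives H5a because the norms decrease, and H5c by (1). Lemma 1 applies. ∎

### Proof of Proposition 1

Remove the rows and columns of $0,1,-1$, which changes $P$ by an operator of finite rank. In the orthonormal basis of normalized indicators, two copies of a half-line Jacobi matrix remain. It has zero diagonal and constant off-diagonal entry $\sqrt{\sigma u(1-u)}=\rho_e/2$. Its essential norm is $\rho_e$.

The choice of $b$ gives $Pf(k)=\sigma\big(uz+(1-u)/z\big)z^k$ for every odd $k\ge1$. Hence $Vf=\rho^2f$, the equality at $0$ following from symmetry. The function $f$ is centered, and it belongs to $L^2(p)$ because $\omega z^2<1$.

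Let $x$ be a centered function on $S_1$, and put $g=x-x(0)$. Then

$$\rho^2\|x\|^2-\langle x,Vx\rangle=\rho^2\|g\|^2-\langle g,Vg\rangle+(1-\rho^2)\langle g,1\rangle^2 .$$

The matrix $V$ has no entry joining the two half-lines. Thus $\sum_{l\ne0}V(k,l)|f(l)|=\rho^2|f(k)|$ for $k\ne0$, and

$$\rho^2\|g\|^2-\langle g,Vg\rangle=\frac12\sum_{k,l\ne0}p(k)V(k,l)|f(k)f(l)|\Big(\frac{g(k)}{|f(k)|}-\frac{g(l)}{|f(l)|}\Big)^2 .$$

So $\langle x,Vx\rangle\le\rho^2\|x\|^2$. Equality forces $g$ to be centered and proportional to $|f|$ on each half-line, hence proportional to $f$. ∎

### Proof of Theorem 3

Theorem 1 with $r=0$ shows that $X_n^0\to\pm1$ a.s. Let $\Omega_0$ be the event that $X_n^1$ converges coordinatewise to $v_1$ up to signs. We show that $\Omega_0$ is a null event. Steps 1 to 3 take place on $\Omega_0$.

*Step 1: a monotone recursion.* For large $n$, the plane $\operatorname{span}(U_n^0,U_n^1)$ has a basis $x_n^+,x_n^-$ agreeing with $f+1$ and $f-1$, respectively, at the points $2$ and $-2$. Then $x_n^\pm\to f\pm1$ coordinatewise, and in particular $|x_n^\pm(0)|\le2$ eventually. Define a $2\times2$ matrix $H_n$ by

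$$(I+a_nV_n)(x_n^+,x_n^-)=(x_{n+1}^+,x_{n+1}^-)(I+a_nH_n). \tag{7}$$

Rows $2$ and $-2$ of $V_n$ have fixed finite supports and converge, by Lemma 3(iii). Evaluating (7) at these two points gives

$$H_n\to\frac12\begin{pmatrix}\rho^2+1&\rho^2-1\\\rho^2-1&\rho^2+1\end{pmatrix}.$$

The off-diagonal limits are negative. So $(I+a_nH_n)^{-1}$ is eventually nonnegative, with column sums $1-a_n\rho^2+o(a_n)$. Each of $x_{n+1}^\pm$ therefore has the form

$$\big(1-a_n\rho^2+o(a_n)\big)(I+a_nV_n)x, \tag{8}$$

where $x$ is a convex combination of $x_n^+$ and $x_n^-$.

Apply Lemma 3(iii) to the indicators of the three residue classes modulo $3$, each with $0$ removed. This controls $B_n(k,k\pm1)$ uniformly in $|k|\ge2$. For fixed $y\ge1$, put $h_y(k)=y^{|k|}1_{k\ne0}$. Uniformly in even $|k|\ge4$,

$$\Lambda(y)-o(1)-\frac C{1+T_n\omega^{|k|}}\le\frac{V_nh_y(k)}{h_y(k)}\le\Lambda(y)+o(1). \tag{9}$$

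Fix $\omega^{-\kappa}<z_1<z<z_2<\omega^{-1/2}$, and put $\Delta=\min\big(\Lambda(z_1)-\rho^2,\ \rho^2-\Lambda(z_2)\big)>0$.

*Step 2: an upper bound.* There is $L$ such that, for large $n$ and all even $k\ne0$,

$$|x_n^\pm(k)|\le Lz_2^{|k|}. \tag{10}$$

At $|k|=2$ this holds for $L\ge2$. If it holds at time $n$, then (8) and (9) give, for $|k|\ge4$,

$$|x_{n+1}^\pm(k)|\le Lz_2^{|k|}+a_n\big[3-(\Delta-o(1))Lz_2^{|k|}\big].$$

The $o(1)$ term does not depend on $L$. Fix a large starting time, and take $L\ge\max(2,6/\Delta)$ large enough for (10) to hold at that time. This is possible because $x_n^\pm\in\ell^2$. Induction proves (10).

*Step 3: a lower bound.* Choose $0<\gamma<\gamma'<1$ with $z_1^\gamma>\omega^{-\kappa}$, and write $z_2/z_1=\omega^{-\eta}$. Choose an even $k_0\ge2$ with $z^{k_0}-1>z_1^{k_0}\ge12/\Delta$. We claim that, for some $L'\ge1$, all large $n$ and all even $k\ge k_0$,

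$$x_n^\pm(k)\ge z_1^k(1-y_{n,k}),\qquad y_{n,k}=L'(T_n^{\gamma'}\omega^k)^{-\eta}. \tag{11}$$

At $k=k_0$ this follows from coordinatewise convergence. The right side equals $z_1^k-L'T_n^{-\gamma'\eta}z_2^k$, and $y_{n+1,k}=(1-o(a_n))y_{n,k}$. If (11) holds at time $n$, then (8) and (9) give, for $k\ge k_0+2$,

$$\frac{x_{n+1}^\pm(k)-z_1^k(1-y_{n+1,k})}{a_nz_1^k}\ge\Delta-o(1)-\frac C{1+T_n\omega^k}+(\Delta-o(1))y_{n,k}-\frac3{z_1^{k}} .$$

If $T_n\omega^k\ge2C/\Delta$, the right side is at least $\Delta/4-o(1)$. Otherwise $y_{n,k}\ge cT_n^{(1-\gamma')\eta}\to\infty$. So the right side is positive for large $n$, uniformly in $k$ and in $L'\ge1$. Fix such a starting time, and take $L'$ large enough for (11) to hold then. Induction proves the claim.

Let $j_N$ be a positive odd integer with $\omega^{j_N}\asymp T_N^{-\gamma}$. For large $N$ and $N\le n\le3N$, Lemma 3(iii) and (11) give $B_nx_n^+(j_N)\ge cz_1^{j_N}$. By (10), $|B_nx_n^+(j)|\le Cz_2^{|j|}$ for every odd $j$. Therefore

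$$V_nx_n^+(0)\ge cB_n(0,j_N)z_1^{j_N}-CY_{N,n},\qquad Y_{N,n}=\sum_{j\ne j_N}B_n(0,j)z_2^{|j|}. \tag{12}$$

*Step 4: the effect of one observation.* The probability estimates here do not involve $\Omega_0$. Since $N\omega^{j_N}\to\infty$, the cell $\{0,j_N\}$ occurs in a batch of index in $[N,2N)$ with probability tending to $1$. Let $t$ be the first such index. Let $\mathcal I_N$ be the shortest integer interval starting at $t+1$ with $\sum_{n\in\mathcal I_N}a_n\ge1$. This sum is at most $2$, and $\mathcal I_N\subset[N,3N]$ for large $N$. On $\mathcal I_N$,

$$B_n(0,j_N)\ge\frac{a_t}{m_t}\prod_{t<l<n}(1-a_l)\ge cN^{-\alpha-\beta}.$$

Condition on which observations contain $0$ and which equal $\{0,j_N\}$. This fixes $\mathcal I_N$ and the weights of the observations in row $0$, which sum to at most $1$. Since $\omega z_2<1$, the conditional mean of $Y_{N,n}$ is at most

$$\frac{\sum_jP(0,j)z_2^{|j|}}{1-P(0,j_N)}\le C .$$

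By Markov's inequality, with probability tending to $1$, the interval $\mathcal I_N$ exists and $\sum_{n\in\mathcal I_N}a_nY_{N,n}\le\log N$. This event therefore occurs for infinitely many $N$ a.s.

We have $N^{\alpha+\beta}\asymp T_N^\kappa$ and $z_1^\gamma>\omega^{-\kappa}$. Hence $N^{-\alpha-\beta}z_1^{j_N}\ge N^\delta$ for some $\delta>0$ and large $N$. On $\Omega_0$, (12) now gives, for infinitely many $N$,

$$\sum_{n\in\mathcal I_N}a_nV_nx_n^+(0)\ge cN^\delta-C\log N .$$

But (7) gives $a_nV_nx_n^+(0)=x_{n+1}^+(0)-x_n^+(0)+O(a_n)$, so these sums are bounded on $\Omega_0$. Hence $\mathbb P(\Omega_0)=0$. ∎
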